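# Sampling Margins of Fully Asynchronous Distributed Observers and Maximum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much sampling period a periodic event-triggered distributed observer loses when every link, and every agent's sampling of its own estimate, runs on a separate clock. The sampling margin is the best bound on gain times period that guarantees convergence. First, we consider undirected follower graphs in which the two directions of each link share a clock. The margin then lies between $0.939\cdot 2/\mu$ and $2/\mu$, where $\mu$ is an eigenvalue maximized over all cuts of the graph. Asynchrony costs at most one third of the synchronous margin, and one third is sharp. On a connected follower graph it costs nothing if and only if the graph is bipartite. Second, for directed graphs rooted at the leader and unrestricted clocks, the margin is determined within a factor of two. Finally, on weighted graphs it is NP-hard to approximate the margin within some fixed relative error, even for periodic clocks with a common origin.

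## I. Introduction

In cooperative output regulation, only some followers can measure the leader. The others reconstruct its state with a distributed observer [2], and its system matrix with an adaptive version of that observer [3]. A digital implementation samples the estimates and transmits them when a triggering condition holds. The admissible sampling period is therefore a basic design quantity.

For a common clock this quantity is well understood. Sampled consensus of integrators on an undirected graph converges exactly when the period times the largest Laplacian eigenvalue is less than two [4]. Conditions for synchronous observers are given in [5], [6]. One clock per agent is treated in [7], [8], and asynchronous sampling of relative states or of broadcast states in [9]. These asynchronous results give sufficient conditions. Exact margins for symmetric constant delays are obtained in [10].

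Zheng, Ahn, Jiang, Yan and Shi [1] introduced a fully asynchronous observer. Each link has its own period $T^{ij}$, and agent $i$ samples itself with a further period $T^{ii}$. They prove convergence when the gain times the largest period is at most a constant $M$. Their explicit $M$ tends to zero with the number of agents, even on graphs of bounded degree. *What is the best $M$, and how much smaller is it than for a common clock?* We know of no earlier study of this question for separate self clocks and link clocks.

Three difficulties arise.

1) The diagonal and off-diagonal entries of the graph matrix are sampled at different times, so the dynamics do not split into modes.

2) The clocks may be incommensurate or aperiodic, so there is no monodromy matrix to test.

3) A hardness proof needs nearly exact stability bounds for *all* schedules. An efficiently computable certificate cannot be expected to supply them.

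The contributions are the following.

- For undirected follower graphs with one clock per pair of neighbors, a max-cut eigenvalue and its semidefinite relaxation enclose the margin within a factor $0.939$ (Theorem 1). In this setting the margin is at least $2/3$ of the synchronous one, and this constant is sharp. Among connected follower graphs, exactly the bipartite ones lose nothing (Theorem 2).
- For directed graphs and unrestricted clocks, the margin lies between $1/d_{\max}$ and $2/d_{\max}$, where $d_{\max}$ is the largest weighted in-degree (Theorem 3). For undirected graphs with equal in-degrees and dominant leader weights, the max-cut formula is asymptotically exact, also for unrestricted clocks (Theorem 4).
- On weighted graphs, the best constant in [1, Theorem 1] has no polynomial-time approximation scheme unless P = NP (Theorem 5).

*Notations.* $|\cdot|$ is the Euclidean or spectral norm, and $x^\pm=\max\{\pm x,0\}$. $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,t]$. $\lambda_{\max}$ is the largest eigenvalue of a symmetric matrix. The constant $C$ may change from line to line.

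## II. Problem formulation

The leader, agent $0$, is $\dot v=Sv$, where all eigenvalues of $S$ have zero real part. Follower $i\in\{1,\dots,N\}$ listens to agent $j$ with weight $a_{ij}\ge0$, and $a_{ii}=0$. Every follower is reachable from the leader. Put

$$A=[a_{ij}]_{i,j=1}^N,\qquad d_i=\sum_{j=0}^Na_{ij},\qquad D=\operatorname{diag}(d_i),\qquad H=D-A.$$

Let $L=H-\operatorname{diag}(a_{i0})$ be the Laplacian of the follower graph. The matrix $H$ is a nonsingular M-matrix. The follower graph is *undirected* if $A=A^{\mathrm T}$, and then $H$ is positive definite. Sums $\sum_{i,j}$ run over ordered pairs of followers.

A *clock* is a sequence of ticks $t_0\le0<t_1<\cdots$ that tends to infinity and has gaps at most $T$. A *schedule* assigns a clock $\Xi^{ij}$ to each link $j\to i$ between followers and a self clock $\Xi^{ii}$ to each follower. The observer of [1] is

$$\dot{\hat S}_i=\kappa_1\sum_{j=0}^Na_{ij}\big(\hat S_j(\bar t^{ij})-\hat S_i(\bar t^{ii})\big),\tag{1}$$

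$$\dot{\hat v}_i=\hat S_i\hat v_i+\kappa_2\sum_{j=0}^Na_{ij}\big(\bar v_j(t,\bar t^{ij})-\bar v_i(t,\bar t^{ii})\big).\tag{2}$$

Here $\bar v_j(t,s)=\mathrm e^{\hat S_j(s)(t-s)}\hat v_j(s)$, $\hat S_0=S$ and $\bar v_0=v$. The time $\bar t^{ij}$ is the latest transmission. A tick $\tau>0$ of $\Xi^{ij}$ becomes a transmission when

$$|\hat S_j(\tau)-\hat S_j(\bar t^{ij})|>\delta_S\mathrm e^{-\gamma_S\tau}\quad\text{or}\quad|\hat v_j(\tau)-\bar v_j(\tau,\bar t^{ij})|>\delta_v\mathrm e^{-\gamma_v\tau}.\tag{3}$$

A clock with $t_0=0$ transmits at time $0$. If $t_0<0$, the values held at time $0$ are arbitrary initial data. The matrix $S$ and the four positive constants in (3) are fixed, and none of our bounds depends on them.

The observer *converges* if all $\hat S_i-S$ and $\hat v_i-v$ decay exponentially for all initial data.

**Problem 1.** Given a class of schedules, find its *margin*. This is the largest $M$ such that the observer converges for every schedule in the class whenever $\kappa_1,\kappa_2>0$ and $\max\{\kappa_1,\kappa_2\}T<M$.

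We consider four classes.

| Class | Restriction | Margin |
|---|---|---|
| Synchronous | all clocks coincide | $M_s$ |
| Two-way | $\Xi^{ij}=\Xi^{ji}$, graph undirected | $M_2$ |
| One-way | none | $M_1$ |
| Periodic, as in [1] | $t^{ij}_k=kT^{ij}$ | $M_p$ |

Clearly $M_1\le M_2\le M_s$ and $M_1\le M_p$.

Let $\tau^{ij}(t)$ be the last tick of $\Xi^{ij}$ not after $t$. The analysis rests on the error system

$$\dot z_i=-\kappa d_i\,z_i(\tau^{ii}(t))+\kappa\sum_{j=1}^Na_{ij}\,z_j(\tau^{ij}(t))+g_i,\tag{4}$$

where $\kappa$ stands for either gain. For clocks with $t_0=0$, we call (4) *robustly stable* if every vector-valued solution with

$$|g(t)|\le c\,\mathrm e^{-\gamma t}\Big(1+\max_{s\le t}|z(s)|\Big)\quad\text{for some }c,\gamma>0\tag{5}$$

decays exponentially.

**Proposition 1.**

1) Replace every $t_0$ by $0$. If (4) is then robustly stable for $\kappa=\kappa_1$ and for $\kappa=\kappa_2$, the observer converges.

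2) Suppose that the schedule and a nonzero scalar solution of (4) on $\mathbb R$, with $g=0$ and $\kappa=\kappa_1$, have a common period. Then the observer does not converge.

*Proof.* See Appendix A. ∎

## III. Two-way clocks

### A. The margin and the cuts of the graph

In this section the follower graph is undirected. For $\chi\in\{\pm1\}^N$, let $A_\chi$ keep the entries of $A$ with $\chi_i\ne\chi_j$ and set the others to zero. Define

$$\mu=\max_\chi\lambda_{\max}(D+A_\chi)=\max_{|x|=1}f(x),\qquad f(x)=\sum_id_ix_i^2+\sum_{i,j}a_{ij}(x_ix_j)^-.\tag{6}$$

The two maxima agree because $D+A_\chi$ has a nonnegative top eigenvector. Also define

$$\sigma=\max_{X\succeq0,\ \operatorname{tr}X=1}\ \sum_id_iX_{ii}+\frac12\sum_{i,j}a_{ij}\Big(\sqrt{X_{ii}X_{jj}}-X_{ij}\Big).\tag{7}$$

Each square root can be expressed by a $2\times2$ matrix inequality, so (7) is a semidefinite program.

**Theorem 1.** For every undirected follower graph,

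$$0.939\cdot\frac2\mu\ \le\ \frac2\sigma\ \le\ M_2\ \le\ \frac2\mu.$$

*Proof.* See Section III-B. ∎

The synchronous margin has the familiar value $M_s=2/\lambda_{\max}(H)$.

**Theorem 2.** Let the follower graph be undirected.

1) $M_2\ge2/\lambda_{\max}(D+L/2)\ge\frac23M_s$. In particular, the observer converges under all two-way clocks if
$$\max\{\kappa_1,\kappa_2\}\,T\,\lambda_{\max}(H)<\tfrac43.$$

2) On the complete graph with $N$ even, unit weights and $a_{i0}=b>0$,
$$M_2=\frac4{3N-2+2b},\qquad M_s=\frac2{N+b}.$$
Hence the constant $2/3$ cannot be improved.

3) If the follower graph is connected, then $M_2=M_s$ if and only if it is bipartite.

*Proof.* See Section III-C. ∎

**Remark 1.** Cuts appear for the following reason. In the critical oscillation, each error changes sign once per sampling period. A link between agents of opposite sign feeds this oscillation, and a link between agents of equal sign damps it. A link that samples half a period late reads zero, while its weight remains in the separately sampled term $d_i$. Clock offsets can therefore switch off exactly the damping links.

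### B. Proof of Theorem 1

*Upper bound.* Take $\chi$ and $p\neq0$ with $(D+A_\chi)p=\mu p$. Let $\kappa T=2/\mu$, and let $\phi$ interpolate the values $\phi(kT)=(-1)^k$ linearly. Self clocks and links with $\chi_i\ne\chi_j$ tick at the times $kT$. The other links tick at $(k+\frac12)T$, where $\phi$ vanishes.

Put $z_i=\chi_ip_i\phi$. On $[kT,(k+1)T)$ the right side of (4), with $g=0$, equals

$$-\kappa(-1)^k\chi_i\big((D+A_\chi)p\big)_i=-\frac2T(-1)^k\chi_ip_i=\dot z_i.$$

Proposition 1 gives $M_2\le2/\mu$.

*Energy identity.* Rescale time so that $T=1$, and let all clocks start at $0$. The clock $\Xi^{ij}$ divides $[0,t]$ into intervals $I$. For scalar functions define

$$P^{ij}(\varphi,\psi)=\int_0^t\varphi(s)\int_{\tau^{ij}(s)}^s\psi(r)\,dr\,ds,\qquad B^{ij}(\varphi,\psi)=\sum_I\int_I\varphi\int_I\psi.$$

Integration by parts and the Cauchy–Schwarz inequality give

$$P^{ij}(\varphi,\psi)+P^{ij}(\psi,\varphi)=B^{ij}(\varphi,\psi),\qquad|P^{ij}(\varphi,\psi)|\le\|\varphi\|\|\psi\|,\qquad0\le B^{ij}(\varphi,\varphi)\le\|\varphi\|^2.\tag{8}$$

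Let $z$ be a scalar solution of (4) and put $w=\dot z$. Substitute $z_j(\tau^{ij}(s))=z_j(s)-\int_{\tau^{ij}(s)}^sw_j$ in (4), multiply by $2w_i/\kappa$, sum over $i$ and integrate. This yields

$$\Big[z^{\mathrm T}Hz\Big]_0^t+\frac2\kappa\|w\|^2=Q+\frac2\kappa\langle w,g\rangle,\tag{9}$$

where

$$Q=\sum_id_iB^{ii}(w_i,w_i)-2\sum_{i,j}a_{ij}P^{ij}(w_i,w_j).\tag{10}$$

**Proposition 2.** Let the follower graph be undirected and $T=1$. Consider the synchronous, two-way or one-way schedules with $t_0=0$. Suppose there are an integer $n\ge1$ and constants $\nu<2/\kappa$ and $C$ such that

$$Q\le\nu\|w\|^2+C\|g\|^2$$

for all these schedules, all locally square-integrable $g$, all scalar solutions and all $t\in n\mathbb N$. Then (4) is robustly stable for these schedules.

*Proof.* See Appendix B. ∎

*Lower bound.* For two-way clocks, (8) turns (10) into

$$Q=\sum_id_iB^{ii}(w_i,w_i)-\sum_{i,j}a_{ij}B^{ij}(w_i,w_j).\tag{11}$$

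By (8), the symmetric form $\langle\cdot,\cdot\rangle-2B^{ij}$ has norm at most one. Therefore

$$-B^{ij}(w_i,w_j)\le\tfrac12\big(\|w_i\|\|w_j\|-\langle w_i,w_j\rangle\big).$$

The right side no longer depends on the clock. Taking $X_{ij}=\langle w_i,w_j\rangle/\|w\|^2$ in (7), we obtain $Q\le\sigma\|w\|^2$. Propositions 1 and 2 give $M_2\ge2/\sigma$.

*Comparison of the bounds.* We use the hyperplane rounding of Goemans and Williamson [11]. Write an optimal $X$ as $X_{ij}=r_ir_j\,e_i^{\mathrm T}e_j$ with $r_i\ge0$ and unit vectors $e_i$. Let $\theta_{ij}$ be the angle between $e_i$ and $e_j$. For a standard Gaussian vector $\xi$, put $x_i=r_i\operatorname{sgn}(\xi^{\mathrm T}e_i)$. Then $|x|=1$ and

$$\mathbb E(x_ix_j)^-=r_ir_j\frac{\theta_{ij}}\pi\ge0.878\,r_ir_j\frac{1-\cos\theta_{ij}}2.$$

The last inequality holds for all angles in $[0,\pi]$ by [11].

Let $\sigma_1$ and $\sigma_2$ be the two terms in (7). We have $\sigma_2\le r^{\mathrm T}Ar\le r^{\mathrm T}Dr=\sigma_1$. Hence

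$$\mu\ge\mathbb Ef(x)\ge\sigma_1+0.878\,\sigma_2\ge0.939\,\sigma.\qquad∎$$

### C. Proof of Theorem 2

For synchronous clocks, (11) reads $Q=\sum_I(\int_Iw)^{\mathrm T}H\int_Iw\le\lambda_{\max}(H)\|w\|^2$. When $\kappa T\lambda_{\max}(H)=2$, a top eigenvector of $H$ times $\phi$ is a periodic solution. This confirms the value of $M_s$, and also shows that $M_p\le M_s$.

1) Since $\sqrt{X_{ii}X_{jj}}\le(X_{ii}+X_{jj})/2$, the objective in (7) is at most $\operatorname{tr}((D+L/2)X)$. Moreover, $d_{\max}\le\lambda_{\max}(H)$ and $L\preceq H$. Thus

$$\sigma\le\lambda_{\max}(D+L/2)\le\tfrac32\lambda_{\max}(H).$$

2) A balanced cut gives $\mu\ge N-1+b+N/2$. This number equals $\lambda_{\max}(D+L/2)$, so the bounds of Theorem 1 coincide. Also $\lambda_{\max}(H)=N+b$.

3) If the graph is bipartite, $D+A$ is similar to $H$. Since $-X_{ij}\le\sqrt{X_{ii}X_{jj}}$, we get $\sigma\le\lambda_{\max}(D+A)=\lambda_{\max}(H)$. Hence $M_2=M_s$.

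Conversely, $M_2=M_s$ implies $\mu\le\lambda_{\max}(H)$. A unit top eigenvector $x$ of $H$ satisfies

$$f(x)=\lambda_{\max}(H)+\sum_{i,j}a_{ij}(x_ix_j)^+.$$

So $x$ maximizes $f$, and $x_ix_j\le0$ on every link.

Suppose $x$ has a zero entry. By connectivity there are neighbors with $x_i=0\ne x_j$. Replacing $x_i$ by $-\varepsilon x_j$ raises $f$ by at least $2a_{ij}\varepsilon x_j^2$ and raises $|x|^2$ by only $\varepsilon^2x_j^2$. For small $\varepsilon>0$ this contradicts maximality. Hence the signs of $x$ form a proper two-coloring. ∎

## IV. One-way clocks

We now drop the condition $\Xi^{ij}=\Xi^{ji}$. The first result also allows directed graphs.

**Theorem 3.** For every directed graph rooted at the leader,

$$1/d_{\max}\le M_1\le2/d_{\max}.$$

Moreover, the observer converges if every gap $h$ of each self clock $\Xi^{ii}$ satisfies $\max\{\kappa_1,\kappa_2\}d_ih\le1$. The gaps of the link clocks may then have any finite bound.

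*Proof.* See Appendix C. ∎

**Remark 2.** The sufficient condition adapts the classical maximum-norm argument for asynchronous iterations [12], [13]. It applies to the exact setting of [1], where the explicit constant is at most $1/(8(2N+5)|H|^2)$.

The schedule in Section III-B uses offsets, which the periodic class excludes. Fast links have a similar effect.

**Proposition 3.** Let the follower graph be undirected, let $\chi$ attain $\mu$, and let $\rho>0$ satisfy $|A-A_\chi|\le\rho<\mu$. Then

$$M_p\le\frac1\rho\ln\frac{\mu+\rho}{\mu-\rho}.$$

*Proof.* See Appendix D. ∎

On the complete graphs of Theorem 2, take $\rho=N/2-1$ and fix $b$. Then $\limsup_{N\to\infty}M_p/M_s\le\ln2\approx0.693$. Most of the loss of one third therefore occurs without offsets.

For the next result put $\Delta=\max_i\sum_{j\ge1}a_{ij}$. If all $d_i$ equal $d$, then $0\le\mu-d\le\Delta$. Thus $\Delta$ is the scale on which the graph affects $\mu$.

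**Theorem 4.** For every $\eta>0$ there is $\varepsilon_\eta>0$, independent of $N$ and of the graph, with the following property. If the follower graph is undirected, all $d_i=d$, and $0<\Delta\le\varepsilon_\eta d$, then

$$\Big|\frac2M-\mu\Big|\le\eta\Delta\qquad\text{for each }M\in\{M_1,M_2,M_p\}.$$

*Proof.* See Appendix E. ∎

**Remark 3.** In this regime the margin follows the combinatorial value $\mu$, even when the relaxation $\sigma$ is larger. The proof uses the dynamics to show that nearly critical velocities are close to square waves. An area argument then treats square waves with arbitrary phases.

## V. Complexity of the margin

### A. Hardness of approximation

**Theorem 5.** There is an absolute constant $\varepsilon_0>0$ such that approximating any one of $M_1$, $M_2$ and $M_p$ within relative error $\varepsilon_0$ is NP-hard. The input is an undirected follower graph with rational link weights and leader weights.

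*Proof.* See Section V-B. ∎

**Remark 4.** NP-hardness is known for interval matrices [14], [15] and for general linear systems with several uncertain delays [16]. Here the coupling is symmetric with nonnegative weights, only the sampling times are uncertain, and the synchronous margin is given by one eigenvalue. In our hard instances every follower is linked to the leader.

### B. Proof of Theorem 5

We use the following consequence of [17]. There is $\zeta>0$ such that it is NP-hard to estimate, within additive error $\zeta n$, the size $c$ of a maximum cut of a 3-regular graph on $n$ vertices.

Let $A^0$ be the adjacency matrix of two disjoint copies of such a graph, so that $N=2n$. For integers $\beta\ge1$ and $d>3+2\beta$, put

$$A=A^0+\frac\beta n(\mathbf 1\mathbf 1^{\mathrm T}-I),\qquad a_{i0}=d-\sum_{j\ge1}a_{ij}.$$

Then $\Delta\le3+2\beta$. We claim that

$$0\le\mu-d-\beta-\frac{2c}n\le\frac9\beta.\tag{12}$$

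For the left inequality, take optimal signs on the first copy and the opposite signs on the second. This $\chi$ is balanced, and $f(\chi/\sqrt N)=d+\beta+2c/n$.

For the right inequality, let $x$ be a unit vector with signs $\chi$, and put $y_i=|x_i|$. Let $\theta$ be the angle between $y$ and $e=\mathbf 1/\sqrt N$. Then

$$\sum_{i,j}(x_ix_j)^-=2\sum_ix_i^+\sum_jx_j^-\le\frac12\Big(\sum_iy_i\Big)^2=n\cos^2\theta.$$

Since $|A^0_\chi|\le3$ and $|y-e||y+e|=2\sin\theta$, we also have

$$y^{\mathrm T}A^0_\chi y=e^{\mathrm T}A^0_\chi e+(y-e)^{\mathrm T}A^0_\chi(y+e)\le\frac{2c}n+6\sin\theta.$$

Hence $f(x)\le d+\beta+2c/n+6\sin\theta-\beta\sin^2\theta$, which proves (12).

Suppose that $\hat M$ approximates one of the three margins within relative error $\varepsilon_0\le\frac12$. Let $\eta\le1$ and $d\ge(3+2\beta)/\varepsilon_\eta$. Theorem 4 and (12) give

$$\Big|\frac2{\hat M}-d-\beta-\frac{2c}n\Big|\le\frac9\beta+\eta(3+2\beta)+6d\,\varepsilon_0.$$

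Choose the constants $\beta$, $\eta$, $d$ and $\varepsilon_0$, in this order, so that the right side is less than $2\zeta$. Then $\hat M$ determines $c$ within $\zeta n$. ∎

## VI. Examples

The examples are exact calculations on complete graphs with unit weights and $a_{i0}=1$.

*1) Size of the bounds.* For $N=4$ we have $M_s=2/5$, $M_2=1/3$ and $1/4\le M_p\le\ln(7/5)<0.337$. The constant of [1] is at most $1/2600$. For $N=3$ we have $M_s=1/2$ and $4/9\le M_2\le2/(3+\sqrt2)<0.454$.

*2) Faster links can destabilize.* Let $N=4$ and $q=\kappa T=0.38$. With all periods equal to $T$ the observer converges. Now halve the periods of the links $\{1,2\}$ and $\{3,4\}$. Over one period $T$, the mode $(1,1,-1,-1)$ of (4) is multiplied by

$$1-5q-\tfrac54q^2=-1.0805.$$

At large amplitude every sample is transmitted, so the observer diverges.

*3) The bound $2/3$ fails for one-way clocks.* Let $N=4n$ and $T=1$. Split the followers into four equal groups $k=0,\dots,3$. We seek a solution equal to $Z(t+k/2)$ on group $k$, with $Z(t+1)=-Z(t)$ and $Z(1)=1$.

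Modulo one, a receiver in group $0$ samples

- itself and group $2$ at time $0$;
- the rest of group $0$ at a zero of $Z$;
- group $3$ at time $3/4$;
- group $1$ at the times $l/(4m)$, $l=0,\dots,2m$.

The other groups use the correspondingly shifted clocks. Put $\theta=\kappa n$ and $c=-Z(1/4)$. As $m,n\to\infty$, equation (4) becomes

$$\dot Z=\begin{cases}\theta\,(5+c+Z(t+\frac12)),&0\le t<\frac12,\\ \theta\,(6+c),&\frac12\le t<\frac34,\\ \theta\,(6-c),&\frac34\le t<1.\end{cases}$$

Integrate backward from $Z(1)=1$ to $t=\frac12$, and then forward from $Z(0)=-1$. The linear equation $c=-Z(1/4)$ determines $c$ uniquely. Let $F(\theta)$ be the forward value minus the backward value at $t=\frac12$. A zero of $F$ gives a periodic solution.

We have $F(0)=-2$. At $\theta=\frac13$ we find $c=\frac{162}{313}$ and $F=\frac{25c}{144}-\frac1{12}>0$. Fix $\theta_1<\frac13$ with $F(\theta_1)>0$. For all large finite $m$ and $n$, the corresponding function is continuous and has the same signs at $0$ and $\theta_1$. It therefore has a zero in $(0,\theta_1)$. Thus $M_1\le\theta_1/n$, and $M_1<\frac23M_s$ for large $n$.

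## VII. Conclusions

Sampling an agent's own estimate separately from its links ties the sampling margin to the cuts of the graph. For two-way clocks on undirected graphs, the worst loss is exactly one third, and a semidefinite program gives the margin within $6.1\%$. Arbitrarily accurate approximation on weighted graphs is NP-hard, also for the periodic clocks of [1].

Two points remain open. We have not decided whether $M_2=2/\mu$ on every undirected graph. For one-way clocks on undirected graphs, we have shown only that the infimum of $M_1/M_s$ lies in $[1/2,2/3)$.

## VIII. Appendix

### A. Proof of Proposition 1

1) Let $t\ge T$ and $\tau=\tau^{ij}(t)$. After the decision at $\tau$, both inequalities in (3) are false. Hence $z_i=\hat S_i-S$ satisfies (4) with $g=O(\mathrm e^{-\gamma_St})$. Replacing $t_0$ by $0$ changes $g$ only by a bounded term on $[0,T]$. Robust stability shows that $\hat S_i$ tends to $S$ exponentially. By (3), so do the held values $\hat S_j(\bar t^{ij})$.

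Now put $z_i=\mathrm e^{-St}(\hat v_i-v)$. We have

$$\bar v_j(t,\bar t^{ij})=\mathrm e^{\hat S_j(\bar t^{ij})(t-\tau)}\big(\hat v_j(\tau)+O(\mathrm e^{-\gamma_v\tau})\big).$$

Since $t-\tau\le T$ and $|\mathrm e^{\pm St}|$ grows at most polynomially, there is $\gamma>0$ such that

$$\mathrm e^{-St}\bar v_j(t,\bar t^{ij})=v(0)+z_j(\tau)+O\big(\mathrm e^{-\gamma t}(1+|z_j(\tau)|)\big).$$

The remaining term in $\dot z_i$ is $\mathrm e^{-St}(\hat S_i-S)\mathrm e^{St}(z_i+v(0))$. Thus (4) and (5) hold. So $z$ decays exponentially, and so does $\hat v_i-v=\mathrm e^{St}z_i$.

2) Put $\hat S_i=S+Rz_iI$, with the corresponding initial held values. By periodicity, the differences of consecutive samples take finitely many values. For large $R$, every nonzero difference exceeds $\delta_S$ and is transmitted. A zero difference leaves the held matrix unchanged, whether or not it is transmitted. Hence $\hat S_i$ solves (1) and does not converge to $S$. ∎

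### B. Proof of Proposition 2

For $t\in n\mathbb N$, identity (9) and Young's inequality give

$$|z(t)|^2+\|w\|^2\le C\big(|z(0)|^2+\|g\|^2\big).$$

For other $t$, set $g=0$ after $t$ and continue to the next multiple $t'$ of $n$. Then use $|z(t)|\le|z(t')|+\int_t^{t'}|w|$ to obtain the same bound.

Every clock satisfies

$$\|z_j-z_j\circ\tau^{ij}\|\le\|w_j\|.\tag{13}$$

So (4) gives $\|Hz\|\le C(\|w\|+\|g\|)$. Summing over components, we obtain for vector-valued solutions

$$|z(t)|^2+\int_0^t\big(|z|^2+|\dot z|^2\big)\le C\Big(|z(0)|^2+\int_0^t|g|^2\Big).\tag{14}$$

Under (5), Gronwall's inequality applied to $\max_{s\le t}|z(s)|^2$ shows that $z$ is bounded. Hence $g=O(\mathrm e^{-\gamma t})$.

We finish with an argument of Datko type [18]. For $s\ge1$ put $W(s)=|z(s)|^2+\int_{s-1}^s|\dot z|^2$. Insert a tick at $s$ into every clock and restart time there. The schedule stays in its class. The resulting change of $g$ is supported on $[s,s+1]$ and is bounded by $C\sqrt{W(s)}$. So (14) gives

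$$\sup_{t\ge s}W(t)+\int_s^\infty W\le C\big(W(s)+\mathrm e^{-2\gamma s}\big).$$

Therefore $Y(s)=\int_s^\infty W$ satisfies $\dot Y\le-Y/C+\mathrm e^{-2\gamma s}$ and decays exponentially. Averaging the bound on $W(t)$ over $s\in[t-1,t]$ shows that $W$ decays exponentially too. ∎

### C. Proof of Theorem 3

For the upper bound, choose $i$ with $d_i=d_{\max}$ and let $\kappa T=2/d_i$. Let all self clocks tick at $kT$ and all links at $(k+\frac12)T$. Then $z_i=\phi$, with $z_j=0$ for $j\ne i$, is a periodic solution.

For the sufficient condition we prove robust stability. The vector $p=H^{-1}\mathbf 1$ is positive, and $\sum_{j\ge1}a_{ij}p_j=d_ip_i-1$. Given (5), choose $\lambda\in(0,\gamma]$ and then $t_*$ such that, for all $i$,

$$\kappa\mathrm e^{\lambda T}(d_ip_i-1)-\kappa d_ip_i+\lambda p_i\le-\frac\kappa2,\qquad c(1+|p|)\mathrm e^{-\lambda t_*}\le\frac\kappa4.$$

Take $K\ge1$ with $|z_j|<Kp_j$ on $[0,t_*]$ for all $j$. Put $b(t)=K\mathrm e^{-\lambda(t-t_*)}$.

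Suppose that $t>t_*$ is the first time at which $|z_i(t)|=p_ib(t)$ for some $i$. Let $\tau$ be the last self tick of $i$ strictly before $t$, and put $h=t-\tau$. On $[\tau,t)$ the held value of each $z_j$ has norm at most $p_j\mathrm e^{\lambda T}b(\tau)$, and $|g|\le\kappa b(\tau)/4$. Since $\kappa d_ih\le1$,

$$|z_i(t)|\le b(\tau)\Big[(1-\kappa d_ih)p_i+h\kappa\mathrm e^{\lambda T}(d_ip_i-1)+\frac{h\kappa}4\Big]<p_ib(\tau)(1-\lambda h)\le p_ib(t).$$

This contradiction proves exponential decay. Proposition 1 completes the proof. ∎

### D. Proof of Proposition 3

Give period $T$ to the self clocks and to the links with $\chi_i\ne\chi_j$. Give period $T/m$ to the other links. Put

$$q=\kappa T,\qquad U=A-A_\chi,\qquad G=I+\frac qmU,\qquad\Gamma=\frac qm\sum_{l=0}^{m-1}G^l.$$

In the coordinates $x_i=\chi_iz_i$, system (4) with $g=0$ gives

$$x(T)=\big[G^m-\Gamma(D+A_\chi)\big]x(0).$$

For $m>q\rho$ the matrix $\Gamma$ is positive definite. So a nonzero solution with $x(T)=-x(0)$ exists exactly when the symmetric matrix

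$$Y_m(q)=\Gamma^{-1}(G^m+I)-D-A_\chi$$

is singular.

On an eigenvector of $U$ with eigenvalue $\lambda$, the first term tends to $\lambda\coth(q\lambda/2)$ as $m\to\infty$, read as $2/q$ for $\lambda=0$. This limit is at most $\rho\coth(q\rho/2)$, which is less than $\mu$ whenever $q$ exceeds the stated bound. For such $q$ and a large fixed $m$, the matrix $Y_m(q)$ has a negative eigenvalue.

On the other hand, $Y_m(q')$ is positive definite for small $q'>0$. It is therefore singular for some $q'<q$, and Proposition 1 gives $M_p<q$. ∎

### E. Proof of Theorem 4

Put $\varepsilon=\Delta/d$, and assume $\varepsilon\le\min\{1/4,\eta/2\}$. Theorem 1 gives $2/M_1\ge2/M_2\ge\mu$. Proposition 3 with $\rho=\Delta$, together with $\operatorname{artanh}x\le x/(1-x^2)$, gives

$$2/M_p\ge\mu-\Delta^2/\mu\ge\mu-\eta\Delta.$$

Since $M_1$ is the smallest margin, it remains to prove $2/M_1\le\mu+\eta\Delta$.

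Let $T=1$ and $2/\kappa>\mu+\eta\Delta$. We verify the hypothesis of Proposition 2 for one-way schedules. By (8), $Q\le(d+2\Delta)\|w\|^2$, so we may assume $2/\kappa\le d+2\Delta$. Then $\omega=\kappa d$ satisfies $1\le2-4\varepsilon\le\omega\le2$.

Let $h_i(s)$ be the full length of the interval of $\Xi^{ii}$ that contains $s$. By the Cauchy–Schwarz inequality,

$$\sum_iB^{ii}(w_i,w_i)\le\|w\|^2-\Lambda,\qquad\Lambda=\sum_i\int_0^t(1-h_i)w_i^2.\tag{15}$$

Fix an integer $n\ge6/\eta$. For $t\in n\mathbb N$, divide $[0,t]$ into blocks of length $n$. A *square wave* is a function $s\mapsto\alpha(-1)^{\lfloor s-s_0\rfloor}$. The rest of the proof has three parts.

*1) An inequality for square waves.* Let $\varphi,\psi$ be square waves. Let $P,P'$ be the forms of Section III-B for two partitions of a block $K$ into intervals of length at most one. We claim that

$$P(\varphi,\psi)+P'(\psi,\varphi)\le\int_K(\varphi\psi)^+.\tag{16}$$

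By scaling, assume unit amplitudes. The set $E=\{\varphi=\psi\}$ has period one. Let $a$ be its density, so that the right side of (16) is $an$.

The zero-mean primitives $(X,Y)$ of $(\varphi,\psi)$ run around a rectangle centered at the origin. Its sides have lengths $\sqrt2a$ and $\sqrt2(1-a)$, and half a turn takes unit time. After exchanging the roles of $\varphi$ and $\psi$ if necessary, the motion is clockwise.

For an interval $I$ of length at most one, let $\mathcal A_I\ge0$ be the area between the corresponding arc and its chord. By Green's formula, the contributions of $I$ to $P(\varphi,\psi)$ and to $P'(\psi,\varphi)$ are, respectively,

$$\frac12\int_I\varphi\int_I\psi+\mathcal A_I\qquad\text{and}\qquad\frac12\int_I\varphi\int_I\psi-\mathcal A_I.$$

The arc spans at most half a turn, so $\mathcal A_I$ is at most the area swept from the origin during $I$. Thus $\sum_I\mathcal A_I\le na(1-a)$ for either partition. Also

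$$\int_I\varphi\int_I\psi\le\Big(\int_I\frac{\varphi+\psi}2\Big)^2\le|I\cap E|^2\le a\,|I\cap E|,$$

and this sums to at most $a^2n$ over either partition. The left side of (16) is therefore at most $a^2n+a(1-a)n=an$.

*2) Approximation by square waves.* We construct functions $y_i$, each a square wave on every block, such that

$$\|w-y\|^2\le C_n\big(\Lambda+\varepsilon^2\|w\|^2+\|g\|^2\big).\tag{17}$$

Here and below $C_n$ depends only on $n$.

Write $w_i=r_i+u_i$, where $r_i=-\omega\,z_i\circ\tau^{ii}$. By (13) and $\omega\ge1$,

$$\|z_j\circ\tau^{ij}\|\le\|r_j\|+2\|w_j\|\le3\|w_j\|+\|u_j\|.$$

Since $\kappa|A|\le2\varepsilon$, equation (4) gives $\|u\|\le2\varepsilon(3\|w\|+\|u\|)+\|g\|$. Hence

$$\|u\|\le12\varepsilon\|w\|+2\|g\|.\tag{18}$$

Fix an agent, drop its index, and fix a block $K$. Number the self ticks so that $t_0$ is the last one not after the start of $K$. Let $K'$ run from $t_0$ to the end of $K$, so that $|K'|\le n+1$. On $J_k=[t_k,t_{k+1})$ the functions $r$ and $h$ have constant values $r_k$ and $h_k$, and

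$$r_{k+1}=(1-\omega h_k)r_k-\omega\int_{J_k}u.$$

Let $m_k=1$ if $h_k\ge\frac12$, and $m_k=0$ otherwise. Put $p=(2-\omega h)|r|+|u|$. In both cases,

$$|r_{k+1}-(-1)^{m_k}r_k|\le2\int_{J_k}p,\qquad|h_k-m_k|\le2\int_{J_k}(1-h).$$

Put $N_k=\sum_{l<k}m_l$. Summing these inequalities gives, for $t_k\in K'$,

$$|r_k-(-1)^{N_k}r_0|\le e_K:=2\int_{K'}p,\qquad|t_k-t_0-N_k|\le\vartheta:=2\int_{K'}(1-h).$$

Define $y(s)=r_0(-1)^{\lfloor s-t_0\rfloor}$ on $K$. For $s\in J_k$ we have $\lfloor s-t_0\rfloor=N_k$ unless $s-t_0$ is within $\vartheta$ of an integer. These exceptional times have measure at most $2n\vartheta$ in $K$. Therefore

$$\int_K(r-y)^2\le2ne_K^2+16n\,r_0^2\vartheta.$$

Moreover, $|r_0|\le|r|+e_K$ on $K'$, so

$$r_0^2\vartheta\le4\int_{K'}(1-h)r^2+4(n+1)e_K^2,\qquad e_K^2\le4(n+1)\int_{K'}p^2.$$

Using $2-\omega h\le4\varepsilon+2(1-h)$ and $r=w-u$, we obtain

$$\int_K(w-y)^2\le C_n\int_{K'}\big((1-h)w^2+\varepsilon^2w^2+u^2\big).$$

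Almost every time lies in at most two of the sets $K'$. Summing over blocks and agents and using (18) proves (17).

*3) The bound on $Q$.* Put $R(w,w')=-2\sum_{i,j}a_{ij}P^{ij}(w_i,w'_j)$. By (8), this form has norm at most $2\Delta$.

Inserting a block endpoint into $\Xi^{ij}$ changes $P^{ij}(y_i,y_j)$ by at most the amplitude of $y_i$ after that point times the amplitude of $y_j$ before it. The total change over all endpoints is at most $\|y_i\|\|y_j\|/n$. Apply (16) to $(y_i,-y_j)$ on each block, and then apply (6) at each time. This gives

$$R(y,y)\le\int_0^t\sum_{i,j}a_{ij}(y_iy_j)^-+\frac{2\Delta}n\|y\|^2\le\Big(\mu-d+\frac{2\Delta}n\Big)\|y\|^2.$$

The form $R-(\mu-d+2\Delta/n)\langle\cdot,\cdot\rangle$ is thus nonpositive at $y$, and its norm is at most $5\Delta$. Its value at $w$ is at most

$$5\Delta\big(2\|w\|\|w-y\|+\|w-y\|^2\big)\le\frac\Delta n\|w\|^2+30n\Delta\|w-y\|^2.$$

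Combining this with (10), (15) and (17), we get

$$Q\le\Big(\mu+\frac{3\Delta}n\Big)\|w\|^2-d\Lambda+30nC_n\Delta\big(\Lambda+\varepsilon^2\|w\|^2+\|g\|^2\big).$$

Take $\varepsilon_\eta=\min\{1/4,\ \eta/2,\ 1/(30nC_n)\}$. Then the terms in $\Lambda$ have a nonpositive sum, and

$$Q\le(\mu+\eta\Delta)\|w\|^2+C\|g\|^2.$$

Propositions 1 and 2 complete the proof. ∎
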